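# DOUBLY EXPONENTIAL LAST-ITERATE LOWER BOUNDS FOR OPTIMISTIC GRADIENT DESCENT-ASCENT IN BEHAVIORAL FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves that optimistic gradient descent-ascent (OGDA) in behavioral form can need doubly exponentially many iterations for its last iterate to settle. The method was recently shown to converge for small step sizes in every two-player zero-sum extensive-form game with perfect recall, but no rate was given. We construct games with $O(D)$ histories and payoffs in $[-1,1]$ in which, from the uniform profile and for every constant step size, the exploitability exceeds an absolute constant at some iteration $t\ge 2^{2^D}$. For bounded step sizes, we also show that the worst-case exploitability at iteration $T$, over all such payoffs on one tree of size $O(D)$, is $\Omega(T^{-2^{-D}})$. Both bounds extend to dilated OGDA with unit weights, and the second extends to the step-halving variant of the behavioral method. In contrast, with a step size tuned to the horizon, a uniformly random iterate of the behavioral method has a polynomial guarantee in every game.

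## 1 INTRODUCTION

This paper identifies a limit on the speed of last-iterate convergence in the behavioral form of extensive-form games (EFGs). Anonymous (2027) studies *Behavioral OGDA*, which takes a projected optimistic step on the counterfactual values at each information set. That work proves convergence to the set of Nash equilibria for small fixed step sizes, with no regularization or forced exploration. It also gives an adaptive variant, and it leaves finite-time rates open.

There is a natural candidate for such a rate. OGDA with Euclidean projections onto the realization-plan polytopes has exploitability $\mathrm{poly}(N)/\sqrt T$ in games with $N$ histories and bounded payoffs (Cai et al., 2022). This bound is *uniform*: it contains no condition number of the payoffs. Behavioral OGDA coincides with that method in matrix games, so one might expect a uniform bound $\mathrm{poly}(N)\,T^{-a}$ for some constant $a>0$.

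We rule this out, even with an arbitrary function of $N$ in place of $\mathrm{poly}(N)$. The exponent of any uniform polynomial rate must be exponentially small in $N$. Reaching and keeping a fixed accuracy can take $2^{2^{\Omega(N)}}$ iterations. In our games, every decision is binary and each player moves at most three times.

**Table 1:** Guarantees in zero-sum EFGs with $N$ histories and payoffs in $[-1,1]$. Upper bounds need suitable step sizes. The lower bound is a worst case over games, for bounded step sizes.

| Reference | Method | Iterate | Exploitability |
|---|---|---|---|
| Cai et al. (2022) | Euclidean sequence-form OGDA | Last | $\mathrm{poly}(N)\,T^{-1/2}$ |
| Lee et al. (2021) | Dilated OGDA | Last | Tends to zero |
| Anonymous (2027) | Behavioral and adaptive OGDA | Last | Tends to zero |
| This work | Behavioral, adaptive and dilated OGDA | Last | $\Omega(T^{-2^{-\Omega(N)}})$ |
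| This work | Behavioral OGDA | Random | $\mathrm{poly}(N)\,T^{-1/8}$ |

The obstacle to a lower bound is that optimism damps fast oscillations quickly. We get around it by using the absence of exploration. A subgame that neither player enters has zero counterfactual values, so it can store a fast oscillation indefinitely. We design a subgame that is opened slowly, waits, and then spends its oscillation to open a second subgame much faster. A chain of these turns an extremely slow drift into motion at constant speed.

## 2 RELATED LITERATURE

The closest work is Anonymous (2027), whose algorithms we analyze. Dilated OGDA is due to Farina et al. (2019). Lee et al. (2021) state an asymptotic guarantee for it and ask for a rate. We know of no earlier superpolynomial last-iterate lower bound for either method at small step sizes.

Cai et al. (2024) show that optimistic follow-the-regularized-leader has no uniform last-iterate rate, already in $2\times2$ games. Lazarsfeld et al. (2026) give further lower bounds for optimistic multiplicative weights. Like Cai et al., we exhibit a late return of the duality gap. Their mechanism is the memory of accumulated losses. It does not apply to the projected methods studied here, which have uniform polynomial rates in matrix games. Our random-iterate bound follows the route from interval regret to dynamic regret taken by Cai et al. (2025).

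The plan of outrunning dissipation by delayed, abrupt transfers between scales is borrowed from Tao's (2016) blowup construction for an averaged Navier–Stokes equation. Our amplifier adapts the classical idea of a charge pump, or of buying low and selling high against an oscillating price. We use no theorem from these sources.

## 3 PRELIMINARIES

**Games and exploitability.** All games are finite, two-player and zero-sum, with perfect recall and payoffs in $[-1,1]$. Let $U$ be player 1's expected payoff, and set
$$\mathrm{Expl}(\pi)=\max_{\pi_1'}U(\pi_1',\pi_2)-\min_{\pi_2'}U(\pi_1,\pi_2').$$
The counterfactual values satisfy
$$v_I(\pi)_a=\ell_{Ia}+\sum_{I'\in\mathcal C(Ia)}\langle\pi_{I'},v_{I'}(\pi)\rangle. \tag{1}$$
Here $\mathcal C(Ia)$ contains the player's next information sets after action $a$. The term $\ell_{Ia}$ sums the player's payoffs at the terminal histories reached after $Ia$ with no further own move, weighted by chance and opponent reach.

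**Algorithms.** Behavioral OGDA starts from $\pi^0=\bar\pi^0$ and performs two half-steps at every information set:
$$\bar\pi_I^{t+1}=\Pi_\Delta[\bar\pi^t_I+\eta_tv_I(\pi^t)],\qquad \pi_I^{t+1}=\Pi_\Delta[\bar\pi^{t+1}_I+\eta_tv_I(\pi^t)].$$
We take dilated OGDA with unit weights, in its local form (Lee et al., 2021; Anonymous, 2027, Section 5.1). It computes each half-step from the leaves upward. A child with input $\pi^{\rm in}$, output $\pi^{\rm out}$ and modified value $\hat v$ contributes
$$\langle\pi^{\rm out},\hat v\rangle-\|\pi^{\rm out}-\pi^{\rm in}\|^2/(2\eta_t)$$
in place of its term in (1).

Adaptive Behavioral OGDA follows Behavioral OGDA with step size $\eta$ for as long as
$$\max\Big\{\frac1\eta\sum_{t<T}\sum_I\big[\eta^2\langle v_I(\pi^t),\pi_I^t-\bar\pi_I^t\rangle^2+\|\bar\pi_I^{t+1}-\pi_I^t\|^2\big],\ 11L\eta\sum_{t<T}\|\mathcal R(\pi^t)-\mathcal R(\bar\pi^t)\|^2\Big\}\le5|\mathcal I|. \tag{2}$$
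Otherwise it halves $\eta$ and restarts. Here $\mathcal R$ gives the realization plans, $|\mathcal I|$ counts the information sets, and $L$ is the number of terminal histories times the largest absolute payoff.

**Additional notation.** A schedule is *admissible* if $0<\eta_t\le24$ and $\sum_t\eta_t=\infty$. We set $\lambda_t=\eta_t/2$ and call $\tau(t)=\sum_{u<t}\lambda_u$ the *time* of index $t$. All lower bounds use the uniform initial profile.

## 4 CONSTRUCTION

**Decisions.** Both players have the same forest of binary decisions. A decision is reached by taking action 1 at all its ancestors. A strategy $x$ lists the probabilities $x_j$ of action 1. Let $z_j(x)$ be the product of these probabilities over $j$ and its ancestors, and let $z_\varnothing=1$.

The forest has $K$ stages and one further root $p_{K+1}$. Stage $k$ contains:

- a root $p=p_k$, called the *gate*;
- six children $r,s,w,m,b,d$ of the gate;
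- one child $q$ of $r$;
- 100 roots $g_1,\dots,g_{100}$, called the *resets*.

We use the same letter for a decision and its probability. The subscripts $-$ and $+$ refer to stages $k-1$ and $k+1$.

**Payoffs.** Fix a real $\nu\ge\nu_0$, where $\nu_0\ge32$ is a large absolute constant. For $0\le k\le K$, set
$$n_k=\nu^{(6/5)^{K-k}},\qquad \delta_k=n_k^{-3},\qquad S_k=n_k^{-4},\qquad \kappa_k=n_k^{-5}.$$
Thus $n_-\ge2n$ and $\kappa_-=\kappa/n$. Let $\alpha=11/20$ and $\beta=9/20$. For linear combinations $F,G$ of the $z_j$, write $(F\wedge G)(x,x')=F(x)G(x')-G(x)F(x')$. Define
$$\begin{aligned}U_k={}&S\Big[(z_r-\tfrac12z_p)\wedge(z_s-\tfrac12z_p)+z_d\wedge(z_q-\alpha z_m)+z_b\wedge(\beta z_m-z_q)\\&\qquad+\delta\, z_w\wedge z_p+\delta\, z_m\wedge(z_w-\tfrac34z_p)\Big]+\kappa\, z_{p_+}\wedge(z_m+z_q)\\&+\delta\sum_{i=1}^{100}z_{g_i}\wedge(z_p+z_{p_+}+z_m+z_q+z_b+z_d-7).\end{aligned}$$
Add the driving term $\kappa_0\,z_{p_1}\wedge1$ to $U_1$, and let $U=\sum_kU_k$.

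**The game tree.** Chance draws a stage $k$ with probability proportional to $2^k$. It then draws a uniform ordered pair $(i,j)$ from the 110 symbols consisting of that stage's decisions, $p_{k+1}$ and $\varnothing$. Player 1 faces the decisions on the path to $i$, stopping after any action 0. Player 2 does the same for $j$. Each decision is one information set, so a player sees only which decision is being faced.

If all chosen actions are 1, the payoff is the coefficient of $z_i(x)z_j(x')$ in $U_k$, divided by the probability of the draw. Otherwise it is zero. These coefficients are $O(n_k^{-3})$ and $n_k\ge2^{K-k}\nu$, so the payoffs lie in $[-1,1]$.

The resulting game $\Gamma(K,\nu)$ has perfect recall, $O(K)$ histories and expected payoff $U$. Its tree and chance probabilities do not depend on $\nu$.

## 5 COMPARISON OF THE LOCAL DYNAMICS

### 5.1 A Common Form for Both Methods

The game and the initialization are symmetric, so both players always hold the same strategies $x^t$ and $\bar x^t$. Write $U=z(x)^{\mathsf T}Az(x')$. Action 0 has value zero. By (1), the *advantage* of action 1 under own strategy $\tilde x$ and opponent strategy $x$ is
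$$a_j(\tilde x,x)=(Az(x))_j+\sum_{i\text{ child of }j}\tilde x_i\,a_i(\tilde x,x).$$
Both methods take the form
$$\bar x^{t+1}=\operatorname{clip}[\bar x^t+\lambda_ta(\tilde x,x^t)],\qquad x^{t+1}=\operatorname{clip}[\bar x^{t+1}+\lambda_ta(\tilde x',x^t)], \tag{3}$$
where each coordinate is clipped to $[0,1]$.

For Behavioral OGDA, $\tilde x=\tilde x'=x^t$. For dilated OGDA, each coordinate of $\tilde x$ or $\tilde x'$ lies between the input and the output of its half-step. Indeed, a child with advantage $a$ moves by $\Delta=\vartheta\lambda_ta$ for some $\vartheta\in[0,1]$. It therefore contributes $x^{\rm out}a-\Delta^2/(2\lambda_t)=(x^{\rm out}-\vartheta\Delta/2)a$.

Plain letters below denote coordinates of $x^t$, bars denote those of $\bar x^t$, and tildes denote those of $\tilde x$ or $\tilde x'$. Put
$$e=m+rq,\qquad R=\delta\textstyle\sum_ig_i,\qquad J=\kappa pe-R,\qquad J_0=\kappa_0.$$
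Reading off the coefficients of $U$ gives $a_{g_i}\in[-7\delta,-\delta]$, $a_{p_{K+1}}=J_K$, and
$$\begin{aligned}
a_r&=Sp(s-\tfrac12)+\tilde qa_q,& a_s&=-Sp(r-\tfrac12),\\
a_d&=Sp(rq-\alpha m)-R,& a_b&=Sp(\beta m-rq)-R,\\
a_q&=Sp(b-d)-\kappa p_+-R,& a_w&=\delta Sp(1-m),\\
a_m&=Sp\big(\alpha d-\beta b+\delta(w-\tfrac34)\big)-\kappa p_+-R.
\end{aligned}\tag{4}$$
At the gate,
$$a_p=J_--\kappa p_+\tilde e-R(1+\tilde e+\tilde b+\tilde d)+O(Sp\|\tilde x-x\|), \tag{5}$$
where the norm runs over the seven descendants of $p$. To obtain the last term, write each wedge inside the square bracket of $U_k$ as $p\hat F\wedge p\hat G$. It contributes $Sp[\hat F(\tilde x)\hat G(x)-\hat G(\tilde x)\hat F(x)]$, which is zero when $\tilde x=x$.

### 5.2 Why Optimism Does Not Remove the Oscillation

Informally, $(r,s)$ rotates with frequency $Sp$, and optimism damps it at rate $O(S^2p^2)$. While $p=0$, nothing is lost. Once the gate opens, the timer $w$ runs for time $\Theta(n^7)$, during which the damping is only $O(1/n)$.

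When $w$ passes $3/4$, it seeds $m$. The flows $b$ and $d$ then convert $m$ into $q$ at price $\beta$ when $r$ is low, and back at the higher price $\alpha$ when $r$ is high. The signal $e$ grows exponentially and moves probability from $p$ to $p_+$ in time $O(n^5)$. The gate $p$ itself was opened on the slower scale $n^6$.

## 6 LAST-ITERATE LOWER BOUNDS

### 6.1 Main Theorem

**Theorem 6.1 (Doubly exponential delay).** *There is an absolute constant $c>0$ such that, for every integer $D\ge1$, some game with $O(D)$ histories has the following property. Run Behavioral OGDA or dilated OGDA from the uniform profile, with any constant step size $\eta>0$ or any admissible schedule. Then*
$$\mathrm{Expl}(\pi^t)\ge c\qquad\text{for some }t\ge2^{2^D}.$$

The game does not depend on the step size. In particular, the bound covers every step size for which Anonymous (2027) proves convergence.

### 6.2 Proof Sketch of Theorem 6.1

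The three lemmas below concern $\Gamma(K,\nu)$, either method, and any admissible schedule. Appendix B gives the full proofs.

A coordinate *vanishes* at $t$ if it is zero in both $x^t$ and $\bar x^t$. A stage is *armed* if $m,q,b,d$ vanish and $(r,s,w)=(\frac38,\frac12,\frac12)+O(1/n)$ in both sequences. The resets produce this state from the uniform profile.

**Lemma 6.2 (Reset).** *Let $t_1$ be the first index with $\tau(t_1)\ge1/\delta_1$. All resets vanish from $t_1-1$ onward. At $t_1$, every stage is armed and $p_2,\dots,p_{K+1}$ vanish.*

Set $h=10^{-9}$, $h_1=2h$ and $h_{k+1}=h_k-n_k^{-1/2}$. For large $\nu_0$, every $h_k$ lies in $[h,2h]$. Gate $k$ is *launched* at indices $t_k'\ge t_k\ge t_1$ if both of the following hold:

- At $t_k$, all stages numbered at least $k$ are armed, and all gates numbered above $k$ vanish.
- At $t_k'$, we have $\bar p_k\ge h_k$, and $\tau(t_k')-\tau(t_k)\le10^4/\kappa_{k-1}$.

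**Lemma 6.3 (One stage).** *If gate $k\le K$ is launched at $(t_k,t_k')$, then gate $k+1$ is launched at some $(t_{k+1},t_{k+1}')$ with*
$$n_k^7/5\le\tau(t_{k+1})-\tau(t_k)=O(n_k^7).$$
*The later stages and $p_{K+1}$ do not move between $t_k$ and $t_{k+1}$. If $t\in[t_{k+1},t_{k+1}']$ and $\bar p_{k+1}^{\,t}\in[h/4,h/2]$, then $p_k^te_k^t\ge h/4000$.*

The losses $n_k^{-1/2}$ are summable, so a constant amount of probability reaches the last gate.

**Lemma 6.4 (Cascade).** *There are absolute constants $C\ge1$ and $c_0>0$ such that $y_t=\bar p_{K+1}^{\,t}$ satisfies the following for $t\ge t_1$.*

1. *If $\tau(t)\le n_1^7/5$, then $y_t=0$. If $\tau(t)\ge Cn_1^7$, then $y_t\ge h$.*
2. *If $y_t\in[h/4,h/2]$, then $t\le t'_{K+1}$ and $\mathrm{Expl}(\pi^t)\ge c_0\nu^{-5}$.*

For $\nu=\nu_0$, this exploitability is constant, while $n_1$ is doubly exponential in $K$. An extra $2\times2$ game handles large step sizes.

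### 6.3 Prescribed Horizons and Adaptive Behavioral OGDA

Varying $\nu$ places the bad iterate at any prescribed horizon. Moreover, all motion before that iterate is too slow for the test (2) to detect.

**Theorem 6.5 (Exponentially small exponent).** *There is an absolute constant $c>0$ such that, for every integer $D\ge1$, some tree with $O(D)$ histories and fixed chance probabilities has the following property. Fix $T\ge1$ and one of these methods:*

- *Behavioral OGDA or dilated OGDA with an admissible schedule;*
- *Adaptive Behavioral OGDA with initial step size at most $24$.*

*Then there are payoffs in $[-1,1]$ for which the run from the uniform profile satisfies*
$$\mathrm{Expl}(\pi^T)\ge c\,T^{-2^{-D}}.$$

The right-hand side is at least $c/2$ for all $T\le2^{2^D}$. The next result shows that this slowness is specific to the last iterate.

**Proposition 6.6 (Random iterate).** *In every game with $N$ histories and from every initial profile, Behavioral OGDA with $\eta=T^{-1/4}$ satisfies*
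$$\frac1T\sum_{t=1}^T\mathrm{Expl}(\pi^t)\le\mathrm{poly}(N)\,T^{-1/8}.$$

Appendices C and D contain the proofs.

## 7 CONCLUSION

The asymptotic guarantee for Behavioral OGDA cannot be strengthened to a uniform polynomial last-iterate rate whose exponent is independent of the tree. Bounded step-size schedules, step halving from a bounded initial step, and the proximal correction of dilated OGDA all leave this obstruction in place.

Our bounds are worst-case statements about simultaneous updates, and the constant $c$ is very small. Size is measured in histories, and the payoffs span doubly exponentially many multiples of their smallest nonzero magnitude. Rates with payoff-dependent constants are therefore not excluded. We do not prove a matching last-iterate upper bound.

## A NOTATIONS

In Appendices B and C, implied constants are absolute. They may depend on the fixed number $h$, but not on $K$, $k$, $\nu$ or the schedule. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\nu_0\to\infty$.

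We use three consequences of (3) throughout.

- A step takes time at most 12. Hence the barred, played and tilde values of a coordinate differ by at most a constant times its largest absolute advantage in the current and previous steps.
- A vanishing coordinate with nonpositive advantage continues to vanish.
- From $t_1$ onward, the seven descendants of a gate have advantages $O(S)$, so (5) becomes
$$a_p=J_--\kappa p_+\tilde e+O(S^2p),\qquad 0\le J_-\le2\kappa/n. \tag{6}$$

## B PROOFS FOR THEOREM 6.1

### B.1 Proof of Theorem 6.1

Let $K=4D$, so that $(6/5)^K\ge2^D$. A public fair coin selects either $\Gamma(K,\nu_0)$ or the $2\times2$ game with payoff $(x-\frac13)(x'-\frac13)$. Each part evolves as it would alone with halved step sizes. The exploitability is the average of those of the two parts.

Suppose that the schedule is admissible, so that the halved schedule is too. After $t_1$, the sequence $y_t$ changes by $O(\nu_0^{-5})<h/4$ per step. By Lemma 6.4, it visits $[h/4,h/2]$ at an index with
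$$t\ge\tau(t)/12\ge n_1^7/60\ge2^{(6/5)^K}.$$
The exploitability at that index is at least $c_0\nu_0^{-5}/2$.

Suppose instead that $\eta>24$ is constant. Whenever the opponent's probability in the $2\times2$ part lies in $\{0,\frac12,1\}$, the advantage has magnitude at least $1/12$, including the coin's factor. By induction, both strategies in that part are pure for all $t\ge1$. At every pure profile, that part contributes at least $\frac12(\frac19+\frac29)=\frac16$ to the exploitability. ∎

### B.2 Proof of Lemma 6.2

Each reset decreases at a speed in $[\delta,7\delta]$, so it vanishes permanently once $\tau\ge1/(2\delta)$. While $\tau\le1/(30\delta)$, its played value is at least $1/4$, and hence $R\ge25\delta$. By (4) and (5), the advantages of $p,m,q,b,d$ are then at most $-24\delta$, and so is $J$.

These five coordinates therefore vanish at the first index $t_k^*$ with $\tau\ge1/(40\delta_k)$. Likewise, $p_{K+1}$ vanishes at $t_K^*$.

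Equations (4) give the following fact.

> $(*)$ If $m,q,b,d$ vanish and $w<3/4$, then their advantages are nonpositive, so they vanish at the next index.

In stage 1, the timer moves by $O(S)$ up to $t_1$. Thus $(*)$ gives $e=0$ on $[t_1^*,t_1]$, and $J_1\le0$ on all of $[0,t_1]$.

Let $k\ge2$, and assume that $J_{k-1}\le0$ on $[0,t_1]$. The timer of stage $k$ moves by $O(S)$ before $t_k^*$. From then until $t_1$, $(*)$ and (5) keep $p,m,q,b,d$ at zero, and $r,s,w$ have zero advantage. Hence $J_k\le0$ on $[0,t_1]$. By induction, $p_2,\dots,p_{K+1}$ vanish at $t_1$.

It remains to locate $r$ and $s$. In each stage, the terms $Sp(s-\frac12)$ and $Sp(r-\frac12)$ act for time $O(1/\delta)$, so they contribute $O(1/n)$. Until $\bar q$ is clipped, it decreases with increments $\lambda_ta_q$, and $\tilde q=\bar q+O(\delta)$. The clipping step contributes $O(\delta^2)$ to $\sum_t\lambda_t\tilde qa_q$, and later steps contribute nothing. Therefore
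$$\sum_t\lambda_t\tilde qa_q=\int_{1/2}^0q\,dq+O(\delta)=-\tfrac18+O(\delta).$$
The partial sums lie in $[-\frac18-O(\delta),0]$, so $r$ and $s$ are never clipped. Every stage is thus armed at $t_1$. ∎

### B.3 Proof of Lemma 6.3

**Step 1: Waiting.** Let $t_{k+1}$ be the first index after $t_k$ with $w\ge3/4$. By $(*)$, the coordinates $m,q,b,d$ vanish through this index. Hence $J=0$ until then, the later gates stay at zero, and the later stages do not move.

Since $a_w\le n^{-7}$, the wait takes time at least $n^7/5$. This exceeds $10^4/\kappa_-=10^4n^6$, so $t_{k+1}>t_k'$.

During the wait, (6) gives $a_p\ge-O(n^{-8})$. For time up to $n^7/h$ after $t_k'$, and until the wait ends, we therefore have $p\ge h_k-O(1/n)\ge h/2$. Then $a_w\ge hn^{-7}/2$, so the wait does end within that time. Consequently,
$$P:=\bar p^{\,t_{k+1}}\ge h_k-O(1/n).$$

Let $\mathcal W$ consist of the indices from $t_{k+1}$ through the first one at least $5000/\kappa$ later in time. If $k<K$, the next timer moves by $O(n_+^{-7}/\kappa)=O(1/n_+)$ on $\mathcal W$. By $(*)$, the coordinates $m,q,b,d$ of the next stage then vanish throughout $\mathcal W$. Since $S_+^2=n^{-20/3}\le\kappa/n$, equation (6) gives
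$$a_p=-\kappa ep_++O(\kappa/n),\qquad a_{p_+}=\kappa ep+O(\kappa/n)\,p_+\qquad\text{on }\mathcal W. \tag{7}$$
For $k=K$, the second equation holds with no error term.

**Step 2: Confinement.** Define
$$H=(r-\tfrac12)^2+(s-\tfrac12)^2+m^2+b^2+d^2+q^2/2.$$
Substituting (4) with $R=0$ gives
$$\tfrac12\langle\nabla H(x),a(x,x)\rangle=\delta Spm(w-\tfrac34)-\kappa p_+e\le\delta Sm.$$
Clipping cannot increase $H$, and the barred, played and tilde values differ by $O(S)$. Hence
$$H(\bar x^{t+1})\le H(\bar x^t)+2\lambda_t\delta Sm^t+O(\lambda_tS^2).$$
The middle term is zero before $\mathcal W$, which lasts for time $O(n^5)$. The last term acts for time $O(n^7)$. Thus $H\le1/64+O(1/n)$ from $t_k$ to the end of $\mathcal W$.

On this range, $r,s\in[\frac13,\frac23]$ and $m,q,b,d\le\frac14$. In particular, $r,s$ are never clipped, and $m,q,b,d$ are clipped only at zero.

**Step 3: Accounting for the amplifier.** For $t\in\mathcal W$, define the nondecreasing sequences
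$$V_t=\sum_{u=t_{k+1}}^{t-1}\lambda_uSp^u\Big(\frac{b^u+d^u}{20}+\delta\max\{w^u-\tfrac34,0\}\Big),\qquad B_t=\sum_{u=t_{k+1}}^{t-1}\lambda_u\kappa p_+^u.$$
Let $\mathcal G\subset\mathcal W$ contain the indices at most $n^{9/2}$ later in time than $t_{k+1}$. By (7), both gates move by $O(n^{-1/2})$ on $\mathcal G$. Hence $p\ge h/2$ and $a_w\ge3h\delta S/8$ there.

At $t_{k+1}$, we have $\bar w\ge3/4-O(\delta S)$. Also, $\bar w$ never decreases, and $w\ge\bar w$. Thus $w\ge3/4$ holds permanently after time $O(1)$, and $V_t=\Omega(\delta^2)$ after time $2/S$.

Put $Q=\bar m+\bar q/2$. Since $\alpha-\frac12=\frac12-\beta=\frac1{20}$,
$$a_m+\tfrac12a_q=Sp\Big(\frac{b+d}{20}+\delta(w-\tfrac34)\Big)-\tfrac32\kappa p_+.$$
Clipping at zero only increases $Q$, so
$$Q_t\ge V_t-\tfrac32B_t-O(\delta^2S^2)\qquad\text{on }\mathcal W. \tag{8}$$

In step $t$, both $\lambda_ta_m$ and $\lambda_ta_q$ are at most $20(V_{t+1}-V_t)$. Hence $\bar m^t,\bar q^t\le20V_t$, $m^t,q^t\le40V_t$, and $e^t\le80V_t$. We also have
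$$\lambda_t|a_q|,\ \lambda_t|a_m|\le20(V_{t+1}-V_t)+(B_{t+1}-B_t), \tag{9}$$
where the bound for $m$ requires $w\ge3/4$.

For $t\in\mathcal G$, let $\mu_t$ be the largest played value of $p_+$ on $[t_{k+1},t]$. Equation (7) gives $\mu_t\le O(n^{-1/2})(V_t+\mu_t/n)$. Hence $\mu_t=O(n^{-1/2})V_t$, and
$$B_t\le n^{-1/2}\mu_t=O(V_t/n)\qquad\text{on }\mathcal G. \tag{10}$$

**Step 4: Exponential growth.** Define the phase $\theta_t=\sum_{u=t_k}^{t-1}\lambda_uSp^u$, and set $\omega=(\bar r-\frac12)+\mathrm i(\bar s-\frac12)$. By (4),
$$\omega_{t+1}=\exp\big(-\mathrm i(\theta_{t+1}-\theta_t)\big)\omega_t+\lambda_t\tilde qa_q+O(\lambda_tS^2).$$
The stage is armed at $t_k$. Together with (9), this gives
$$\big|\omega_t+\tfrac18\exp(-\mathrm i\theta_t)\big|\le40V_t(20V_t+B_t)+O(1/n).$$
For $t\in\mathcal G$ with $V_t\le2\cdot10^{-3}$, the right-hand side is below $0.004$. Note that $\frac18\cos0.3>0.119$. At such indices, therefore, $r\ge0.6$ when $\theta_t$ is within $0.3$ of an odd multiple of $\pi$, and $r\le0.4$ when it is within $0.3$ of an even multiple.

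*Claim.* Let $u<u'$ lie in $\mathcal G$, with $u$ at least $2/S$ later in time than $t_{k+1}$. If $\theta_{u'}-\theta_u\ge8$ and $V_u\le10^{-3}$, then $V_{u'}>(1+10^{-5})V_u$.

Suppose otherwise, and write $V=V_u$. By (9) and (10), the played values of $m,q$ on $(u,u']$ lie within $(4\cdot10^{-4}+o(1))V$ of $\bar m^u,\bar q^u$. By (8), (10) and $V=\Omega(\delta^2)$,
$$\max\{\bar m^u,\bar q^u\}\ge\tfrac23Q_u\ge V/2.$$

Assume first that $\bar q^u\ge\bar m^u$. The interval $(u,u')$ contains a run of consecutive indices, of phase length at least $1/2$, on which $r\ge0.6$. On that run,
$$rq-\alpha m\ge0.6q-0.55m\ge V/50.$$
Thus $\bar d$ gains at least $V/50$ per unit of phase, and $d\ge\bar d$ after the first index of the run. The run adds at least
$$\frac1{20}\cdot\frac V{50}\cdot\Big(\frac18-o(1)\Big)>10^{-5}V$$
to $V_t$, which is a contradiction.

If $\bar m^u\ge\bar q^u$, take a run on which $r\le0.4$. There $\beta m-rq\ge V/50$, and the same argument applies to $b$. This proves the claim.

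The phase length of $\mathcal G$ is $\Omega(\sqrt n)$. Growth from $\Omega(\delta^2)$ to $10^{-3}$ needs only $O(\log n)$ applications of the claim. Hence
$$V_t\ge10^{-3}\qquad\text{on }\mathcal W\setminus\mathcal G. \tag{11}$$

**Step 5: Transfer.** Let $t'$ be the first index of $\mathcal W$ with $\bar p_+\ge h_{k+1}$, or the last index of $\mathcal W$ if there is none. Through $t'$, we have $p_+\le3h$, and so $B_t\le3\cdot10^{-5}$. By (8), (11) and $r\ge1/3$,
$$e^t\ge\tfrac23Q_t-O(S)\ge1/2000\qquad(t\in\mathcal W\setminus\mathcal G,\ t\le t'). \tag{12}$$

Set $Z=\bar p+\mathrm i\bar p_+$ and $\varphi_t=\sum_{u=t_{k+1}}^{t-1}\lambda_u\kappa e^u$. By (7), $Z_{t+1}$ is the projection onto the unit square of
$$\exp\big(\mathrm i(\varphi_{t+1}-\varphi_t)\big)Z_t+O(\lambda_t\kappa/n).$$
The point $P\exp(\mathrm i\varphi_t)$ lies in that square while $\varphi_t\le\pi/2$. Projection is nonexpansive, so
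$$|Z_t-P\exp(\mathrm i\varphi_t)|=O(1/n)\qquad(t\in\mathcal W,\ \varphi_t\le\pi/2). \tag{13}$$

Suppose that $\varphi_{t'}>\pi/2$. At the last index with $\varphi_t\le\pi/2$, equation (13) gives $\bar p_+\ge h_k-O(1/n)\ge h_{k+1}$. This contradicts the definition of $t'$, so $\varphi_{t'}\le\pi/2$.

If $t'$ were the last index of $\mathcal W$, then (12) would give $\varphi_{t'}\ge2.5-o(1)$. Therefore $\bar p_+^{\,t'}\ge h_{k+1}$, and gate $k+1$ is launched with $t_{k+1}'=t'$.

Finally, let $t\in[t_{k+1},t']$ satisfy $\bar p_+^{\,t}\in[h/4,h/2]$. Then $t\notin\mathcal G$, so $e^t\ge1/2000$. Equation (13) gives $|Z_t|\ge h-O(1/n)$, and hence $p^t\ge h/2$. Thus $p^te^t\ge h/4000$. ∎

### B.4 Proof of Lemma 6.4

For time $n_1^6$ after $t_1$, the first timer stays below $3/4$. By $(*)$ and (6), $a_{p_1}=n_1^{-6}+O(n_1^{-8})$ during this period, so gate 1 is launched. Lemma 6.3 then launches the other gates in turn. Since $n_k\ge2n_{k+1}$, we have $\tau(t_{K+1}')\le Cn_1^7$.

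The sequence $y_t$ is zero on $[t_1,t_{K+1}]$, and $\tau(t_{K+1})\ge n_1^7/5$. It is nondecreasing after $t_1$, because its advantage is $\kappa_Kp_Ke_K\ge0$. It is at least $h$ at $t'_{K+1}$. This proves the first assertion.

It also shows that $y_t\in[h/4,h/2]$ forces $t\in[t_{K+1},t_{K+1}']$. At such an index, the played value of $p_{K+1}$ is at most $1/2$. Its advantage is at least $\nu^{-5}h/4000$ by Lemma 6.3. Raising this one probability to 1 gains at least $\nu^{-5}h/8000$. ∎

## C PROOFS FOR THEOREM 6.5

### C.1 Proof of Theorem 6.5

Use the tree with $K=4D$ stages. For each $K'\le K$, it carries the dynamics of $\Gamma(K',\nu)$: keep the last $K'$ stages, attach the driving term to the first of them, and set all other payoffs to zero. We first treat the two nonadaptive methods. Write $\tau=\tau(T)\le12T$.

Suppose that $\tau\ge C\nu_0^7$. Choose the largest $K'\le K$ with
$$\tau\ge C\nu_0^{7(6/5)^{K'-1}}.$$
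Vary $\nu$ so that $n_1^7=\nu^{7(6/5)^{K'-1}}$ ranges over $[\tau/C,5\tau]$. Throughout this range, $\nu\ge\nu_0$. Also $T\ge t_1$, because $\tau\ge n_1^7/5\ge1/\delta_1$.

By Lemma 6.4, $y_T\ge h$ at the lower endpoint and $y_T=0$ at the upper endpoint. The $T$th iterate is continuous in the payoffs, so $y_T=h/2$ for some $\nu$ in the range. For this $\nu$,
$$\mathrm{Expl}(\pi^T)\ge c_0\nu^{-5}\ge c_0(5\tau)^{-(5/7)(5/6)^{K'-1}}\ge c_0(5\tau)^{-(5/6)^{K'}}.$$
If $K'=K$, this is at least $(c_0/60)\,T^{-2^{-D}}$. If $K'<K$, maximality gives $\tau<C\nu_0^{7(6/5)^{K'}}$, so it is at least the constant $c_0/(5C\nu_0^7)$.

Suppose instead that $\tau<C\nu_0^7$. Use only the payoff $\gamma\,z_{p_K}\wedge1$, with $\gamma=1/(8C\nu_0^7)$. Then $p_K^T\le\frac12+2\gamma\tau\le\frac34$, so $\mathrm{Expl}(\pi^T)\ge\gamma/4$.

For the adaptive method, choose the payoffs constructed for Behavioral OGDA with the initial step size held constant. In the cascade case, $T\le t'_{K'+1}$ by Lemma 6.4. Lemma C.1 shows in both cases that the adaptive and fixed-step runs agree through iteration $T$. ∎

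**Lemma C.1 (The test does not fail).** *For a constant step size $\eta\le24$, Behavioral OGDA satisfies (2) through iteration $t'_{K'+1}$ in the cascade games above. It satisfies (2) through iteration $T$ in the single-term game.*

### C.2 Proof of Lemma C.1

Over the stated range, define
$$E=\eta^{-1}\sum_t\big(\|\bar x^{t+1}-\bar x^t\|^2+\|x^{t+1}-\bar x^{t+1}\|^2\big).$$
Counterfactual values are $O(1)$, so the first entry in (2) is $O(E)$. Each realization coordinate involves at most three decisions, and each decision affects $O(1)$ such coordinates. Since $L=O(K)$, the second entry is $O(KE)$. As $|\mathcal I|\ge K$, it suffices to show that $E=o(1)$.

Motion at speed at most $a$ for time $\sigma$ contributes $O(a^2\sigma)$ to $E$. By the proof of Lemma 6.2, stage $k$ first moves at speed $O(\delta_k)$ for time $O(1/\delta_k)$. By that proof and Lemma 6.3, it then rests until $t_k$. Afterward it moves at speed $O(S_k)$ for the remaining time, which is $O(n_k^7)$. The final gate obeys the bounds of the last stage. Hence
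$$E=O\Big(\sum_k\big(\delta_k+S_k^2n_k^7\big)\Big)=O(1/\nu).$$
In the single-term game, $E=O(\gamma^2\tau)=O(\gamma)$. ∎

## D PROOF OF PROPOSITION 6.6

Here $\lesssim$ hides polynomial factors in $N$. Counterfactual values have norms and Lipschitz constants polynomial in $N$. Write $v_I^t=v_I(\pi^t)$. Nonexpansiveness of projections gives $\|v_I^t-v_I^{t-1}\|\lesssim\eta$ and then $\|\bar\pi_I^{t+1}-\pi_I^t\|\lesssim\eta^2$.

For a comparator profile $\sigma$, let $\rho^\sigma(I)$ be its own reach probability at $I$. Put
$$G_t(\sigma)=U(\sigma_1,\pi_2^t)-U(\pi_1^t,\sigma_2),\qquad M_I^t=\|\pi_I^t-\bar\pi_I^t\|^2+\|\bar\pi_I^{t+1}-\pi_I^t\|^2.$$
We use the standard performance-difference identity and optimistic projection inequality (see Anonymous, 2027, Lemmas B.18 and B.19):
$$G_t(\sigma)=\sum_I\rho^\sigma(I)\langle v_I^t,\sigma_I-\pi_I^t\rangle,$$
$$\eta\langle v_I^t,\sigma_I-\pi_I^t\rangle+\tfrac12M_I^t\le\tfrac12\|\sigma_I-\bar\pi_I^t\|^2-\tfrac12\|\sigma_I-\bar\pi_I^{t+1}\|^2+\eta\langle v_I^t-v_I^{t-1},\bar\pi_I^{t+1}-\pi_I^t\rangle.$$
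Since $\eta^4T=1$, every interval $\mathcal J\subseteq[1,T]$ satisfies
$$\eta\sum_{t\in\mathcal J}G_t(\sigma)+\frac12\sum_I\rho^\sigma(I)\sum_{t\in\mathcal J}M_I^t\lesssim1. \tag{14}$$

First take $\mathcal J=[1,T]$, and let $\sigma$ realize the average of the played realization plans. The first sum in (14) is then zero by bilinearity. Hence $\rho^\sigma(I)\sum_tM_I^t\lesssim1$ for every $I$. By Cauchy–Schwarz,
$$\sum_{t=1}^{T-1}\rho^{\pi^t}(I)\|\pi_I^{t+1}-\pi_I^t\|\le\Big(2T\rho^\sigma(I)\sum_{t=1}^TM_I^t\Big)^{1/2}\lesssim\sqrt T.$$
Telescoping the products that define $\mathcal R$ now bounds the path length:
$$\sum_{t=1}^{T-1}\|\mathcal R(\pi^{t+1})-\mathcal R(\pi^t)\|\lesssim\sqrt T.$$

Split $[1,T]$ into blocks of length $W=\lceil T^{3/8}\rceil$, with the last block possibly shorter. On each block, apply (14) with the best responses to its first iterate. Within the block, $\mathrm{Expl}(\pi^t)-G_t(\sigma)$ is at most $\mathrm{poly}(N)$ times the block's path length. Summing over the blocks gives
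$$\sum_{t=1}^T\mathrm{Expl}(\pi^t)\lesssim\frac{\lceil T/W\rceil}{\eta}+W\sqrt T\lesssim T^{7/8}.\qquad∎$$
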